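\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\data}{\mathcal{D}}
\newcommand{\strat}{\mathcal{H}}
\newcommand{\dom}{\mathrm{dom}}

\begin{document}

\begin{frontmatter}

\title{Planar instances determine bounded width for templates with constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study local algorithms for the Constraint Satisfaction Problem on instances whose incidence graph is planar. Our main result concerns every finite template that contains all constants: if local consistency of some fixed level solves its planar instances, then it has bounded width. Otherwise, planar instances of size $n$ require level $\Theta(\sqrt n)$. The constants cannot be dispensed with. The proof uses no polymorphisms, and extracts from the template a Latin square or a disjunction by means of outerplanar gadgets. We apply these gadgets to Lasota's lower bound for local equivariant algorithms. For every coset template that is not 2-Helly, the least locality with which an equivariant algorithm solves the planar instances of size $n$ is $\Theta(n^{1/3})$.
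\end{abstract}

\end{frontmatter}

\section{Introduction}

A finite relational structure $T$, called a \emph{template}, gives rise to the problem CSP($T$) of deciding whether a given conjunction of constraints from $T$ is satisfiable. The most basic approach to such a problem is to check local consistency, and $T$ has \emph{bounded width} when a check of some fixed level is always right. This notion goes back to Feder and Vardi~\cite{FV}. The templates of bounded width were characterized by Barto and Kozik~\cite{BK14} and by Bulatov~\cite{Bul}.

Lasota~\cite{Las} gave an elementary treatment of \emph{coset templates}, whose relations are cosets in products of finite groups. He proved that unless such a template is \emph{2-Helly}, its CSP is solved by no \emph{local equivariant} algorithm, and in particular not by local consistency. His hard instances follow a triangulated torus, and he observes that a sphere would serve as well. The surface, however, is only a skeleton. Each triangle stands for a primitive positive definition of uncontrolled shape, so the instances themselves need not embed in any fixed surface. The lower bounds for general templates~\cite{LZ,ABD} give no control over their gadgets either.

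We ask whether these lower bounds hold for instances whose incidence graph is really planar, and how strong they can be there. Some assumption is needed. The clique $K_4$ does not have bounded width, yet by the Four Colour Theorem a planar instance over $K_4$ is solvable unless it contains a loop.

Our main result is that one feature of coset templates suffices, namely that they contain all \emph{constants} (singleton unary relations). No group structure is required. If $T$ has constants and does not have bounded width, then for every $k$ there is an unsolvable planar instance of size $O(k^2)$ that passes the check of level $k$ (Theorem~\ref{thm:main}). The quadratic size is optimal. It follows that a template with constants has bounded width on a minor-closed class only for one of two obvious reasons: the template has bounded width, or the class has bounded treewidth. We then return to coset templates that are not 2-Helly. The counting in Lasota's proof, although stated for constant locality, rules out locality $o(n^{1/3})$ on his instances of size $n$. We prove the same bound on planar instances, and show by an algorithm that it cannot be improved there (Theorem~\ref{thm:equi}).

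The closest earlier results that we know concern NP-hardness. Dvo\v{r}\'ak and Kupec~\cite{DK} showed that NP-hard Boolean templates remain hard on planar instances unless they are self-complementary, and the Boolean classification was completed in~\cite{KKR}. Fulla and \v{Z}ivn\'y~\cite{FZ} showed that planarity creates no new tractable conservative valued languages. They also point out the main obstacle on larger domains: no Galois connection is known for planar definitions.

To get around this obstacle we prove a version of the bounded width theorem in which every gadget is outerplanar. Its outline, shrinking domains either to absorbing subsets or to classes of simple quotients, is taken from~\cite{BK14,Koz}; see also~\cite{Bra}. We also borrow from Zhuk's treatment of centres~\cite{Zhu}. Those arguments rely on polymorphisms, which we must replace by explicit constructions. A relational approach that ends in a definable disjunction was used for loop lemmas by Barto, Bodor, Kozik, Mottet and Pinsker~\cite{BBKMP}, with no planarity requirement. The new content of Theorem~\ref{thm:main} is the planarity of the instances; without it, the theorem is known.

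\section{Preliminaries}

\subsection{Instances and local consistency}

A template $T$ is a finite set with finitely many relations of positive arity. We write $r$ for the largest arity. From now on $T$ is fixed and \emph{has constants}: every singleton $\{a\}\subseteq T$ is one of its relations. Asymptotic notation may hide factors depending on $T$.

An \emph{instance} $I$ has finitely many elements and a finite family of constraints $R(x_1,\ldots,x_m)$, with $R$ a relation of $T$. A \emph{partial solution} is a partial map from $I$ to $T$ that satisfies each constraint on whose arguments it is defined. A \emph{solution} is a total one.

The \emph{incidence graph} of $I$ is the bipartite multigraph on elements and constraints, with an edge for each occurrence of an element in a constraint. The \emph{size} of $I$ is the number of vertices of this graph, and $I$ is \emph{planar} if this graph is. Unlike~\cite{DK,FZ}, we do not prescribe the cyclic order of the arguments around a constraint.

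An instance is \emph{$k$-consistent} if it has a nonempty family $\strat$ of partial solutions, each defined on at most $k$ elements, such that
\begin{itemize}
\item $\strat$ is closed under restriction, and
\item every member defined on fewer than $k$ elements extends within $\strat$ to any further element.
\end{itemize}
The template has \emph{bounded width on} a class of instances if, for some $k$, all $k$-consistent instances in the class are solvable. When no class is named, all instances are meant.

By a tree decomposition of $I$ we mean one whose bags are sets of elements, the arguments of each constraint lying in a common bag. We use two standard results.

\begin{fact}\label{fact:tw}
(1) A $k$-consistent instance of treewidth less than $k$ is solvable~\cite{DKV}.
(2) A planar instance of size $n$ has treewidth $O(\sqrt n)$.
\end{fact}

For (2), decompose the incidence graph using the separator theorem~\cite{LT}, and replace each constraint in a bag by its arguments.

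\subsection{Cactus-definable relations}

A \emph{cactus} is a multigraph in which no edge lies on two cycles. Cacti are outerplanar. Gluing two disjoint cacti at one vertex gives a cactus.

A \emph{gadget} is an instance whose incidence graph is a cactus, together with a tuple of elements called \emph{terminals}, possibly with repetitions. It defines the relation formed by the values of its solutions on this tuple. In this paper, \emph{definable} always means defined by a gadget over $T$.

A \emph{sort} is a quotient $D/\theta$, where $D\subseteq T$ is nonempty and definable and $\theta$ is a definable equivalence on $D$, possibly equality. A relation between sorts is definable if its preimage under the quotient maps is. Nonempty definable subsets of sorts, and quotients of sorts by definable equivalences, are again sorts. Gluing gadgets gives the following.

\begin{fact}\label{fact:closure}
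Singletons and quotient maps are definable. Definable relations are closed under permuting, repeating and projecting out coordinates, and under conjunction of two relations that share at most one variable.
\end{fact}

In particular we may compose binary relations, and restrict a coordinate to a definable set or to a single value. We may not, in general, intersect two binary relations. Fact~\ref{fact:closure} will be used without further mention.

A relation $S\subseteq A_1\times\dots\times A_n$ is \emph{subdirect} if it projects onto each $A_i$, and \emph{full} if it is the whole product. For a binary relation $R$ we put
\[
B+R=\{b : (a,b)\in R \text{ for some } a\in B\},
\]
and call $a+R=\{a\}+R$ the \emph{neighbourhood} of $a$.

\subsection{Absorption}

The next definition is modelled on the relational description of absorbing subuniverses~\cite{BKaz}, but it quantifies over gadgets only.

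\begin{definition}
Let $B$ be a nonempty definable subset of a sort $A$. A relation $E\subseteq A^n$ is \emph{$B$-essential} if it is disjoint from $B^n$ but, for each $i$, contains a tuple that lies in $B$ outside coordinate $i$. We say that $B$ \emph{absorbs} $A$ if no definable ternary relation is $B$-essential.

A sort is \emph{free} if no proper subset absorbs it. It is \emph{simple} if it is free, has at least two elements, and has no definable equivalence except equality and the full relation.
\end{definition}

Essential relations will be obtained in the following way.

\begin{fact}\label{fact:minimal}
Let $E\subseteq A^n$ be definable, and let $J$ be a minimal set of coordinates such that no tuple of $E$ lies in $B$ on all of $J$. For nonempty $J'\subseteq J$, restrict the coordinates in $J\setminus J'$ to $B$ and project onto $J'$. The result is definable and $B$-essential.
\end{fact}

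\begin{lemma}\label{lem:helly}
Let $B$ absorb $A$. For $1\le i\le n$, let $R_i\subseteq A\times A_i$ be definable with $A+R_i=A_i$, and let $S\subseteq A_1\times\dots\times A_n$ be definable. If any one or two of the conditions $t_i\in B+R_i$ are met by some $t\in S$, then some $t\in S$ meets all of them.
\end{lemma}

\begin{proof}
Let $E$ consist of the tuples $a\in A^n$ for which some $t\in S$ has $(a_i,t_i)\in R_i$ for all $i$. It is definable. Since $A+R_i=A_i$, the conditions indexed by a set $J$ can be met in $S$ exactly when some tuple of $E$ lies in $B$ on $J$. A minimal $J$ for which this fails would have at least three members. Fact~\ref{fact:minimal} would then give a ternary $B$-essential relation.
\end{proof}

\begin{fact}\label{fact:image}
(1) If $B$ absorbs $A$ and $R\subseteq A\times A'$ is definable with $A+R=A'$, then $B+R$ is empty or absorbs $A'$.
(2) A free sort with at least two elements has a simple quotient.
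\end{fact}

\begin{proof}
Part (1) is Lemma~\ref{lem:helly} for $n=3$. For (2), divide by a maximal definable equivalence that is not full. The quotient is free, because by (1) the preimage of an absorbing set is absorbing.
\end{proof}

\section{Mild templates}

A \emph{Latin square} on $Q$ is a relation $L\subseteq Q^3$ in which arbitrary values of any two coordinates extend to exactly one triple.

\begin{definition}\label{def:hard}
The template is \emph{hard} if some sort $Q$ satisfies one of the following:
\begin{itemize}
\item[(A)] $|Q|\ge2$ and some Latin square on $Q$ is definable;
\item[(B)] some nonempty definable $P\subsetneq Q$ does not absorb $Q$, and $(P\times Q)\cup(Q\times P)$ is definable.
\end{itemize}
Otherwise the template is \emph{mild}.
\end{definition}

In this section $T$ is mild. The first two lemmas take the place of the Absorption Theorem of~\cite{BK12}. The doubling step in the first proof adapts an idea of Zhuk~\cite{Zhu}.

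\begin{lemma}\label{lem:centre}
Let $A$ and $Q$ be free, and let $R\subseteq A\times Q$ be definable and subdirect. If $a+R=Q$ for some $a$, then $R$ is full.
\end{lemma}

\begin{proof}
For any $P\subseteq Q$, the set
\[
A_P=\{a\in A : P\subseteq a+R\}
\]
is definable using constants. Put $C=A_Q$, so that $C$ is nonempty and contained in every $A_P$. Suppose that $C\ne A$.

Call $P$ \emph{good} if there is a definable $C$-essential relation contained in $A_P^3$. The empty set is good because $A$ is free, and $Q$ is not good. Fix a maximal good set $P$.

We first construct definable $C$-essential relations over $A_P$ of arbitrarily large even arity. Let $E\subseteq A_P^n$ be definable and $C$-essential, with $n\ge3$. Among the tuples $(\bar c,a)\in E$ with $\bar c\in C^{n-1}$, choose one for which $P'=a+R$ is maximal. Restrict the last coordinate of $E$ to $A_{P'}$. The relation stays $C$-essential, and now
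\begin{equation}\label{eq:last}
(\bar c,u)\in E,\ \bar c\in C^{n-1}\quad\Longrightarrow\quad u+R=P'.
\end{equation}
The set $P'$ is definable, nonempty and different from $Q$. As $Q$ is free, Fact~\ref{fact:minimal} gives a definable binary $P'$-essential relation $N$. Consider the definable relation in the variables $\bar x,\bar y$ given by
\begin{align*}
\exists u,u',v',v.\ \ & E(\bar x,u)\wedge R(u,u')\wedge N(u',v')\\
&\wedge R(v,v')\wedge E(\bar y,v).
\end{align*}
It misses $C^{2n-2}$, since~\eqref{eq:last} would force $u',v'\in P'$. If one coordinate of $\bar x$ is allowed to leave $C$, we can take $u\in C$, $\bar y\in C^{n-1}$, $v=a$, and a pair $(u',v')\in N$ with $v'\in P'$. The case of $\bar y$ is symmetric. So the new relation is $C$-essential of arity $2n-2>n$, and the step can be repeated.

Now take a definable $C$-essential $E\subseteq A_P^{2m}$ with $m>2|Q|$, and split its coordinates into $m$ pairs. Let $E_j$ be obtained by restricting the coordinates outside the $j$th pair to $C$ and projecting onto that pair. Each $E_j$ is $C$-essential.

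Suppose that each $E_j$ contains a pair $(a_{2j-1},a_{2j})$ both of whose neighbourhoods strictly contain $P$. Pick $b_i\in(a_i+R)\setminus P$, and restrict the $i$th coordinate of $E$ to $A_{P\cup\{b_i\}}$, for every $i$. The result misses $C^{2m}$, but for each $j$ it has a tuple lying in $C$ outside the $j$th pair. Hence a minimal set $J$ as in Fact~\ref{fact:minimal} meets every pair. As $m>2|Q|$, three coordinates $i\in J$ have the same $b_i=b$. By Fact~\ref{fact:minimal} the set $P\cup\{b\}$ is good, contrary to maximality.

So for some $j$, every pair in $E_j$ has a member with neighbourhood exactly $P$. In particular $P$ is nonempty and definable. Being $C$-essential, $E_j$ contains pairs $(a,c)$ and $(c',a')$ with $c,c'\in C$, and necessarily $a+R=a'+R=P$. Therefore
\[
\exists u,v.\ R(u,y)\wedge E_j(u,v)\wedge R(v,z)
\]
defines exactly $(P\times Q)\cup(Q\times P)$. Since $Q$ is free, (B) holds. This contradicts mildness.
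\end{proof}

\begin{lemma}\label{lem:function}
Let $A$ be free and $Q$ simple. A definable subdirect $R\subseteq A\times Q$ is either full or the graph of a function $A\to Q$. If $A$ is simple as well, $R$ is full or a bijection.
\end{lemma}

\begin{proof}
We first show that $R$ is full whenever any two elements of $Q$ have a common neighbour in $A$. If all of $Q$ has a common neighbour, this is Lemma~\ref{lem:centre}. Otherwise let $\{b_1,\ldots,b_l\}$ be a smallest subset of $Q$ without one, so that $l\ge3$. Relate $y,z\in Q$ when $\{y,z,b_3,\ldots,b_l\}$ has a common neighbour. This relation is definable and reflexive, relates $b_3$ to everything, and omits $(b_1,b_2)$. That contradicts Lemma~\ref{lem:centre}.

In general, let $S\subseteq Q^2$ be the relation of having a common neighbour. It is definable, reflexive and symmetric, so the power $S^{2^j}$ under composition is a definable equivalence for large $j$. If this is equality, $R$ is a function. Otherwise it is full. The first paragraph, applied in turn to $S^{2^{j-1}},\ldots,S^2,S$ and $R$, shows that all of these are full.

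The last statement follows by symmetry.
\end{proof}

The next lemma plays the role of the passage in~\cite{Las} from an anomaly to a strict almost-direct product.

\begin{lemma}\label{lem:indep}
Let $A$ be free and $Q_1,\ldots,Q_n$ simple, with $n\ge1$. A definable $S\subseteq A\times Q_1\times\dots\times Q_n$ whose binary projections are all full is itself full.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. Let $n=2$ and suppose that $S$ is not full. By Lemma~\ref{lem:function}, each fibre $S_a\subseteq Q_1\times Q_2$, for $a\in A$, is full or a bijection. So some $S_{a_0}$ is a bijection. For $u\in Q_1$, the fibre over $u$ is then subdirect in $A\times Q_2$ and not full, hence is a function $g_u:A\to Q_2$. It follows that every $S_a$ is a bijection, namely $u\mapsto g_u(a)$.

Fix $u_0\in Q_1$. For $u\neq u_0$, the relation $\{(g_{u_0}(a),g_u(a)):a\in A\}$ is definable, subdirect in $Q_2^2$, and misses the diagonal. So it is a bijection $\beta_u$. Let $\beta_{u_0}$ be the identity. The formula
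\[
\exists a.\ S(a,u_0,w)\wedge S(a,u,v)
\]
defines the relation $v=\beta_u(w)$. For fixed $u$ this is a bijection between $w$ and $v$. For fixed $w=g_{u_0}(a)$ it is the bijection $S_a$ between $u$ and $v$. Identifying $Q_1$ with $Q_2$ through $S_{a_0}$ gives a definable Latin square, which contradicts mildness.

For $n>2$, by induction every projection that omits one coordinate is full. Fix arbitrary values in $Q_3,\ldots,Q_n$. The remaining ternary relation has full binary projections, so it is full.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $A$ be any sort, $Q$ a simple sort, and $W\subseteq A\times Q\times A$ definable. Suppose that
\begin{itemize}
\item for each $c\in Q$, the relation $W_c=\{(a,a'):(a,c,a')\in W\}$ is subdirect in $A^2$;
\item for each $a\in A$ there is $c$ with $(a,a)\in W_c$.
\end{itemize}
Then there is $a\in A$ with $(a,a)\in W_c$ for all $c\in Q$.
\end{lemma}

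\begin{proof}
We use induction on $|A|$, the case $|A|=1$ being clear. It is enough to find a nonempty definable $B\subsetneq A$ in which every element has a $W_c$-successor and a $W_c$-predecessor, for every $c$. Our choice of $B$ will not depend on the direction, so we treat successors only.

If $A$ is not free, let $B$ be a proper absorbing subset, and fix $a\in B$. The relation $R=\{(a',c):(a,c,a')\in W\}$ satisfies $A+R=Q$, and $B+R$ is nonempty by the second assumption. By Fact~\ref{fact:image}(1), $B+R$ absorbs $Q$. Hence $B+R=Q$, as needed.

If $A$ is free, let $f:A\to Q'$ be a simple quotient and $B$ one of its classes. Consider
\[
S=\{(a,c,f(a')):(a,c,a')\in W\}.
\]
Its projections to $A\times Q$ and to $Q\times Q'$ are full. If its projection to $A\times Q'$ is full too, then $S$ is full by Lemma~\ref{lem:indep}, which gives the successors. Otherwise that projection is a function by Lemma~\ref{lem:function}, and it equals $f$ by the second assumption. Then all successors of elements of $B$ lie in $B$.
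\end{proof}

\section{Planar bounded width implies bounded width}

\begin{theorem}\label{thm:main}
Let $T$ be a finite template with constants, with relations of arity at most $r$. Exactly one of the following holds:
\begin{itemize}
\item[(i)] every $(r+2)$-consistent instance over $T$ is solvable;
\item[(ii)] for every $k\ge1$ there is an unsolvable $k$-consistent planar instance over $T$ of size $O(k^2)$.
\end{itemize}
\end{theorem}

In the corollary below, an instance belongs to a class of graphs if its incidence graph, with parallel edges merged, does.

\begin{corollary}
Let $T$ be a finite template with constants that does not have bounded width.
(1) The least $k$ such that all $k$-consistent planar instances of size at most $n$ are solvable is $\Theta(\sqrt n)$.
(2) $T$ has bounded width on a minor-closed class if and only if the class has bounded treewidth.
\end{corollary}

Both parts follow from Theorem~\ref{thm:main} and Fact~\ref{fact:tw}. For (2), recall that a minor-closed class of unbounded treewidth contains all planar graphs~\cite{RS}.

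\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two alternatives exclude each other. The next proposition is proved in Section~\ref{sec:hard}.

\begin{proposition}\label{prop:hard}
If $T$ is hard, then (ii) holds.
\end{proposition}

So let $T$ be mild, and let $I$ be an instance whose $(r+2)$-consistency is witnessed by $\strat$. We show that $I$ is solvable.

We work with instances $X$ equipped with a homomorphism $\lambda:X\to I$. The elements of $X$ are called \emph{nodes}, and $\lambda(w)$ is the \emph{label} of the node $w$.
\begin{itemize}
\item A \emph{tree} is such an instance whose incidence graph is a tree. A single node is allowed.
\item A \emph{ring} arises from a tree by identifying two nodes with the same label. The two may coincide, so trees are rings.
\item \emph{Patterns} are built from rings by repeatedly gluing two disjoint patterns at one pair of nodes with the same label.
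\end{itemize}
The incidence graph of a pattern is a connected cactus.

A \emph{domain system} $D$ assigns a nonempty set $D_x\subseteq T$ to every $x\in I$. For a node $w$ we write $D_w$ for $D_{\lambda(w)}$. A \emph{$D$-solution} of a pattern is a solution $h$ with $h(w)\in D_w$ for all $w$. Call $D$ \emph{viable} if every pattern has a $D$-solution. Call it \emph{tight} if, in every pattern, each node $w$ takes each value in $D_w$ under some $D$-solution. It suffices to check tightness on rings, since solutions can be extended across gluings.

The system of all values taken by members of $\strat$ is tight. To see this, consider a ring obtained from a tree by identifying $z_0$ and $z_1$, a node $w$, and a value $a$ for $w$. Choose $g\in\strat$ with domain $\{\lambda(w),\lambda(z_0)\}$ and $g(\lambda(w))=a$. Traverse the tree from $w$, choosing values $h(y)$ so that
\[
g\cup\{\lambda(y)\mapsto h(y)\}\in\strat.
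\]
On entering a constraint from a node $y$, extend this map within $\strat$ to the labels of the other arguments and read off their values. At most $r+2$ elements of $I$ are involved. The result satisfies $h(z_0)=h(z_1)$, so it solves the ring.

In particular the system with all domains equal to $T$ is viable. Among the viable systems with definable domains, fix one, $D$, that is minimal under pointwise inclusion.

This system is tight. Indeed, let $B$ be the set of values of a node $w$ under the $D$-solutions of a pattern $X$. It is nonempty and definable. Given any pattern, glue a copy of $X$, by its node $w$, to each node labelled $\lambda(w)$. A $D$-solution of the result sends all these nodes into $B$. Thus replacing $D_w$ by $B$ preserves viability, and $B=D_w$ by minimality.

Suppose that some domain has more than one element. We choose $x\in I$ and a nonempty definable $B\subsetneq D_x$ in one of two ways.
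\begin{itemize}
\item \emph{Absorbing case.} Some $D_x$ is not free. Let $B$ be a proper absorbing subset.
\item \emph{Free case.} All domains are free. Take $x$ with $|D_x|>1$, a simple quotient $f:D_x\to Q$, an element $c\in Q$, and $B=f^{-1}(c)$.
\end{itemize}
In Section~\ref{sec:pairs} we prove, in both cases:

\begin{proposition}\label{prop:pairs}
For every pattern $X$ and nodes $s,t$ labelled $x$, some $D$-solution of $X$ sends both $s$ and $t$ into $B$.
\end{proposition}

It follows that every pattern has a $D$-solution sending \emph{all} its nodes labelled $x$ into $B$. In the absorbing case this is Lemma~\ref{lem:helly}. In the free case, let $w_1,\ldots,w_n$ be these nodes, and let $S\subseteq Q^n$ consist of the tuples $(f(h(w_i)))_i$ for $D$-solutions $h$. This relation is definable and subdirect. Each binary projection is full or a bijection by Lemma~\ref{lem:function}, and contains $(c,c)$ by Proposition~\ref{prop:pairs}. Being linked by a bijection is an equivalence on coordinates. The projection onto a set of representatives is full by Lemma~\ref{lem:indep}, and hence $(c,\ldots,c)\in S$.

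So replacing $D_x$ by $B$ preserves viability, which contradicts minimality. All domains are therefore singletons. Viability for trees with one constraint says that these singletons form a solution of $I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{sec:hard}

A Latin square $L$ on $Q$ is the graph of a binary operation, written $xy$. An \emph{equation} is a constraint $(((x_1x_2)x_3)x_4)x_5=b$ with five distinct unknowns and $b\in Q$. Whatever the values of four unknowns, the fifth can be chosen to satisfy it. We begin with a standard expansion argument, as in~\cite{BW}.

\begin{lemma}\label{lem:expander}
Fix a Latin square on a finite set $Q$ with $|Q|\ge2$. For every $k\geq1$ there is an unsolvable $k$-consistent system of equations of size $O(k)$.
\end{lemma}

\begin{proof}
Put $m=|Q|k$ and $n=\lceil54e^4m\rceil$. Choose $n+1$ five-element sets of $n$ unknowns, independently and uniformly. The probability that, for some $1\le s\le m$, some $s$ of them cover at most $3s$ unknowns is at most
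\[
\sum_{s=1}^{m}\binom{n+1}{s}\binom{n}{3s}\Bigl(\frac{3s}{n}\Bigr)^{5s}
\le\sum_{s=1}^{m}\Bigl(\frac{18e^4s}{n}\Bigr)^{s}<1.
\]
Fix a choice for which this does not happen. Then any $s\le m$ of the sets cover at least $s$ unknowns exactly once. Use the sets as left-hand sides. The resulting map $Q^n\to Q^{n+1}$ is not onto, so we can choose right-hand sides that make the system unsolvable.

Let $\strat$ consist of the assignments to at most $k$ unknowns that are compatible with every family of at most $m$ equations. Suppose that an assignment $h$ is incompatible with such a family, and take a minimal one. An unknown occurring just once in it belongs to $\dom(h)$, since otherwise its equation could be dropped. So the minimal family has at most $|\dom(h)|$ members.

In particular the empty assignment is in $\strat$. Let $h\in\strat$ be defined on fewer than $k$ unknowns. If none of its $|Q|$ extensions to a further unknown were in $\strat$, each would be incompatible with at most $k$ equations. Then $h$ would be incompatible with at most $m$ equations, which is false. So $\strat$ witnesses $k$-consistency.
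\end{proof}

We transform this system in a bounded number of steps, each of the following kind. Say that an instance $J$ is \emph{$\kappa$-local} over an instance $I$, possibly over another template, if:
\begin{itemize}
\item each element or constraint $p$ of $J$ has a set $\sigma(p)$ of at most $\kappa$ elements of $I$, and $\sigma(y)\subseteq\sigma(C)$ when $y$ is an argument of $C$;
\item each element $y$ of $J$ has a function that assigns it a value, given a partial solution of $I$ on $\sigma(y)$;
\item each constraint $C$ is satisfied by the values obtained in this way from any partial solution of $I$ on $\sigma(C)$.
\end{itemize}

\begin{fact}\label{fact:transfer}
If $J$ is $\kappa$-local over a $\kappa(k+1)$-consistent instance, then $J$ is $k$-consistent.
\end{fact}

\begin{proof}
Let $\strat$ be the given family. For each set $Y$ of at most $k$ elements of $J$, take the assignments to $Y$ obtained from members of $\strat$ with domain $\bigcup_{y\in Y}\sigma(y)$. They are partial solutions, because such a member extends to any one set $\sigma(C)$. The restriction and extension properties are inherited from $\strat$.
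\end{proof}

For example, replacing each constraint by an instance of bounded size that expresses the same relation is $O(1)$-local. Here $\sigma$ sends everything new to the arguments of the replaced constraint. Each step below is $O(1)$-local and preserves unsolvability.

\paragraph{Removing crossings}
In case (A) of Definition~\ref{def:hard}, let $L$ be the definable Latin square. In case (B), let $L$ be the graph of addition modulo $2$. Take a system from Lemma~\ref{lem:expander}, and express each equation by $L$, a constant and auxiliary elements. Draw the incidence graph with straight edges in general position. There are $O(k^2)$ crossings.

Follow each edge from its element $x$, introduce a new copy of $x$ after each crossing, and let the constraint at the end use the last copy. A crossing is now surrounded by elements $x,y,x',y'$ in this cyclic order. Put a new element $z$ at its centre, with the constraints
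\[
L(x,y,z),\qquad L(x',y,z),\qquad L(x',y',z).
\]
They fit into three of the four angles at the crossing, and they force $x'=x$ and $y'=y$. The new instance is planar and has size $O(k^2)$. For locality, a copy takes the value of its original, and $z$ takes the value $xy$.

\paragraph{Passing to disjunctions}
This step is needed in case (B) only. It starts with the usual reduction to planar satisfiability; compare~\cite{Lic}. Constants are unit clauses. The constraint $z=x+y$ is expressed by four gates:
\begin{gather*}
w=\neg(x\wedge y),\qquad u=\neg(x\wedge w),\\
v=\neg(y\wedge w),\qquad z=\neg(u\wedge v).
\end{gather*}
The triangles $xyw$, $xwu$, $ywv$, $uvz$ are faces of a plane graph with outer cycle $x,u,z,v,y$. The first gate is expressed inside its triangle by the clauses $x\vee w$, $y\vee w$ and $\neg x\vee\neg y\vee\neg w$, and likewise for the others. Next, replace each variable with more than three occurrences by one copy per occurrence, joining the copies by a cycle of implications in the order of the drawing. We obtain a planar formula with at most three literals in a clause and at most three occurrences of a variable.

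Let $P\subsetneq Q$ be as in (B). Let $E$ and $N$ be definable $P$-essential relations of arity three and two. Let $O_j\subseteq Q^j$ say that some coordinate is in $P$. Then $O_1$ and $O_2$ are definable by assumption, and $O_3(x,y,z)$ is defined by
\[
\exists x',y',z'.\ E(x',y',z')\wedge O_2(x,x')\wedge O_2(y,y')\wedge O_2(z,z').
\]
Replace each Boolean variable $x$ by elements $x^+$ and $x^-$, standing for its two literals, with the constraint $N(x^+,x^-)$. Replace each clause of length $j$ by $O_j$ on its literals. This is planar, since among at most three occurrences those of the same sign are cyclically consecutive.

A solution would satisfy the formula, with $x$ true exactly when $x^+$ is sent into $P$, because $N$ misses $P^2$. For locality, represent truth by a fixed pair in $N\cap(P\times Q)$ and falsity by a fixed pair in $N\cap(Q\times P)$.

\paragraph{Inserting gadgets}
In both cases we now have a planar instance over a sort $Q$. Its constraints have distinct arguments and use definable relations of arity at most three. None of these relations forces two coordinates to be equal, so their gadgets have distinct terminals.

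An outerplanar graph can be drawn in a disc with any three given vertices on the boundary, and a reflection yields either cyclic order. Hence replacing each constraint by its gadget preserves planarity. A solution over $T$ would give one over $Q$ by taking classes. For locality, represent each class by a fixed member.

By Fact~\ref{fact:transfer}, starting from Lemma~\ref{lem:expander} with a suitable constant multiple of $k$ gives the instance required in (ii). \qed

\subsection{Proof of Proposition~\ref{prop:pairs}}\label{sec:pairs}

Throughout this proof, a solution means a $D$-solution. We use induction on the number of cycles in the incidence graph of $X$. If $X$ is a tree, identify $s$ with $t$ and apply tightness to the resulting ring.

Otherwise, one of the rings $Y$ from which $X$ is built has a cycle. The pattern $X$ consists of $Y$ and pairwise disjoint patterns $X_y$, one glued at each node $y$ of $Y$; some may be single nodes. Let $s\in X_u$ and $t\in X_v$. If $u=v$, apply the induction hypothesis to $X_u$ and extend by tightness. So assume $u\ne v$, and put
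\begin{align*}
U&=\{h(u): h\text{ solves }X_u,\ h(s)\in B\},\\
V&=\{h(v): h\text{ solves }X_v,\ h(t)\in B\}.
\end{align*}
These sets are nonempty and definable. Gluing copies of $X_u$ and $X_v$ to a tree gives a pattern with fewer cycles than $X$. The induction hypothesis therefore yields:
\begin{itemize}
\item[$(*)$] if $u',v'$ are nodes of a tree, labelled like $u,v$ respectively, then some solution of the tree has $h(u')\in U$ and $h(v')\in V$.
\end{itemize}

Let $Y$ arise from the tree $Y^\circ$ by identifying $z_0$ and $z_1$, and put $F=D_{z_0}$. Regard $u$ and $v$ as nodes of $Y^\circ$, reading the identified node as $z_0$. Call a solution $h$ of $Y^\circ$ \emph{closed at $a$} if $h(z_0)=h(z_1)=a$. By tightness there is one for each $a\in F$.

It remains to find a closed solution with $h(u)\in U$ and $h(v)\in V$. Such a solution extends to $X$ as required, by the definition of $U,V$ and by tightness.

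\paragraph{The absorbing case}
The argument is a gadget version of a loop lemma for absorbing relations; compare Proposition~4.4 of~\cite{Koz}. Consider the definable digraph on $F$ given by
\[
G=\{(h(z_0),h(z_1)) : h\text{ solves }Y^\circ,\ h(u)\in U,\ h(v)\in V\}.
\]
We need a loop in $G$.

Let $Y_n$ be the tree formed by $n$ copies of $Y^\circ$, with $z_1$ of each copy glued to $z_0$ of the next. Impose on it $2n$ conditions: each copy of $u$ is sent into $U$, and each copy of $v$ into $V$. By tightness, $U$ and $V$ are images of $B$ under definable subdirect relations, so Lemma~\ref{lem:helly} applies to these conditions. Two conditions of different kinds can be met together by $(*)$. Two of the same kind can be met together by identifying the two nodes and using tightness. Hence all can be met. Thus $G$ has walks of every length, and contains a cycle.

Let $A\subseteq F$ be a minimal definable set that contains a cycle of $G$. Fix such a cycle, of length $l$, and a vertex $a$ on it. Consider the solutions of $Y_{2l+1}$ that send all copies of $z_0,z_1$ into $A$, and both ends of the chain to $a$. They form a definable relation. Any two conditions can be met within it. Indeed, some copy of $Y^\circ$ is involved in neither; use a closed solution there, and go twice around the cycle in the other $2l$ copies. By Lemma~\ref{lem:helly}, $G$ has a closed walk of length $2l+1$ through $a$ inside $A$.

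Let $A_i$ be the definable set of vertices reached from $a$ by walks of length $i$ inside $A$. Since $l$ and $2l+1$ are coprime, $A_i$ contains the whole cycle for large $i$, and then $A_i=A$ by minimality. If $A\neq\{a\}$, there is therefore an $i$ with $A_i\ne A=A_{i+1}$. Every vertex of the nonempty set $A_i$ then has a predecessor in $A_i$. So $A_i$ contains a cycle, contrary to minimality. Hence $A=\{a\}$, and $(a,a)\in G$.

\paragraph{The free case}
Apply Lemma~\ref{lem:function} to the pairs $(h(u),f(h(s)))$, where $h$ solves $X_u$. If they form the full relation, then $U=D_u$, and tightness for $Y$ finishes the proof. So we may assume that they form a definable surjection $f_u:D_u\to Q$, with $U=f_u^{-1}(c)$. Likewise $V=f_v^{-1}(c)$.

Below, $h$ ranges over solutions of $Y^\circ$. Put
\[
\phi(h)=f_u(h(u)),\qquad \psi(h)=f_v(h(v)).
\]
We need a closed $h$ with $\phi(h)=\psi(h)=c$. For $i\in\{0,1\}$, the pairs $(h(z_i),\phi(h))$ form either the full relation $F\times Q$ or a surjective function. Call $\phi$ \emph{anchored} if they form a function for some $i$, and similarly for $\psi$.

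Suppose that both are anchored, say $\phi(h)=\alpha(h(z_i))$ and $\psi(h)=\beta(h(z_j))$. Glue $z_i$ of one copy of $Y^\circ$ to $z_j$ of another. Apply $(*)$ to $u$ in the first copy and $v$ in the second. The value $a$ of the glued node satisfies $\alpha(a)=\beta(a)=c$, so any solution closed at $a$ will do.

By symmetry we may now assume that $\psi$ is not anchored. Then Lemma~\ref{lem:loop} applies to the triples $(h(z_0),\psi(h),h(z_1))$. Consequently the relation
\[
\{(h(z_0),\psi(h)) : h\text{ closed}\}\subseteq F\times Q
\]
contains $\{a\}\times Q$ for some $a$. This relation is subdirect, and it is definable by means of the ring $Y$. By Lemma~\ref{lem:centre} it is full. In particular:
\begin{itemize}
\item[$(**)$] for every $a\in F$, some $h$ closed at $a$ has $\psi(h)=c$.
\end{itemize}

If $\phi$ is anchored, say $\phi(h)=\alpha(h(z_i))$, use $(**)$ with $\alpha(a)=c$. If the pairs $(\phi(h),\psi(h))$ form a bijection, it contains $(c,c)$ by $(*)$, and any solution from $(**)$ will do.

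In the remaining case $\phi$ is not anchored, and the pairs $(\phi(h),\psi(h))$ form the full relation by Lemma~\ref{lem:function}. By Lemma~\ref{lem:indep}, the triples $(h(z_i),\phi(h),\psi(h))$ form the full relation for both $i=0$ and $i=1$. This and $(**)$ are the two assumptions of Lemma~\ref{lem:loop} for
\[
\{(h(z_0),\phi(h),h(z_1)) : \psi(h)=c\}.
\]
That lemma gives a closed $h$ with $\phi(h)=\psi(h)=c$. \qed

\section{Local equivariant algorithms on planar instances}

We recall the setting of~\cite{Las}. The carrier of a \emph{coset template} is a disjoint union of finite groups. Each relation is a right coset of a subgroup of a product of these groups. The set of relations is closed under right translations and includes all constants. The template is \emph{2-Helly} if, in every instance, a partial solution on at least three elements extends to a solution as soon as all its restrictions to two elements do.

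One considers only instances in which the constraints assign exactly one group to each element. A \emph{pre-solution} chooses for each element a member of its group, and pre-solutions are multiplied pointwise. The solutions of a solvable instance form a coset. For a pre-solution $s$, the instance $I\cdot s$ is obtained by translating the relation of each constraint $R(x_1,\ldots,x_m)$ on the right by $(s(x_1),\ldots,s(x_m))$. Its solutions are the products $hs$, where $h$ solves $I$.

An algorithm receives an instance $I$ with ordered elements and produces a finite sequence of objects $\data_1(I),\data_2(I),\ldots$, one per \emph{stage}. The last object, and no earlier one, is a verdict on solvability. Pre-solutions act on objects. The algorithm is \emph{equivariant} if its runs on $I$ and $I\cdot s$ have the same length and
\[
\data_i(I\cdot s)=\data_i(I)\cdot s.
\]
It has \emph{locality $d$} on $I$ if every stage $i$ satisfies either (L0), or both (L1) and (L2):
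\begin{itemize}
\item[(L0)] $\data_i(I)$ is determined by the restriction of $I$ to some set of at most $d$ elements;
\item[(L1)] $\data_i(I)$ is determined by at most $d$ earlier objects;
\item[(L2)] there is a set of at most $d$ elements such that $\data_i(I)\cdot s=\data_i(I)$ whenever $s$ equals $1$ on this set.
\end{itemize}
We read ``determined'' as follows. If another input has the same ordered elements and groups, and agrees with $I$ on the data in question, then its run has an $i$th stage and produces the same object there. The choice of these data may depend on $I$. As in~\cite{Las}, there is no limit on the number of stages, the size of objects, or the work done in a stage.

Lasota proved that constant locality suffices for all instances precisely when the template is 2-Helly. For the other templates we have:

\begin{theorem}\label{thm:equi}
Let $T$ be a coset template that is not 2-Helly. Every equivariant algorithm that solves the planar instances over $T$ has worst-case locality $\Omega(n^{1/3})$ on those of size at most $n$. Some equivariant algorithm solves them with locality $O(n^{1/3})$.
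\end{theorem}

\subsection{Proof of the lower bound}

We obtain a planar building block from the previous section, and then follow the propagation argument of~\cite{Las}.

By~\cite{Las} (see also~\cite{DL}), $T$ does not have bounded width. The proof of Theorem~\ref{thm:main} thus shows that $T$ is hard. A gadget for the Latin square in (A), or for the binary relation in (B), has no isolated terminal, so it defines a coset. This excludes (B), because a coset containing $(q,p)$, $(p,p)$ and $(p,q)$ contains $(q,q)$.

Take a gadget for the Latin square, delete its isolated elements, and translate it by the inverse of one of its solutions. All constraints of the resulting gadget $X$ are subgroups. It defines a proper subgroup $R\le S_1\times S_2\times S_3$ with full binary projections, where the $S_i$ are its unary projections. This is an almost-direct product in the sense of~\cite{Las}.

For $a,b\in S_1$, the group $R$ has members of the forms $(a,1,*)$ and $(b,*,1)$. Their commutator is $([a,b],1,1)$. The same holds in the other coordinates, so $R$ contains the commutator subgroup of the product. Hence $R$ is the kernel of a nonzero homomorphism
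\[
\mu(g_1,g_2,g_3)=\mu_1(g_1)+\mu_2(g_2)+\mu_3(g_3)
\]
into an abelian group.

For even $m$, consider the planar graph on $\{1,\ldots,m\}^2$ in which $(i,j)$ is joined to $(i,j+1)$, and also to $(i+1,j)$ when $i+j$ is even. Colour edges of the first kind $1$ or $2$ according to the parity of $j$, and the others $3$. Adjacent edges get different colours. Each of the $m$ rows is connected, and so is each of the $m/2$ \emph{strips} formed by columns $2l-1$ and $2l$.

Place a copy $X_v$ of $X$ at each vertex $v$. For an edge $uv$ of colour $i$, identify the $i$th terminals of $X_u$ and $X_v$. Constrain all unused terminals to be $1$. The resulting instance $I$ is planar, has size $\Theta(m^2)$, and is solved by the identity pre-solution.

Call a pre-solution $s$ of $X_v$ \emph{admissible} if its terminal values lie in $S_1\times S_2\times S_3$. Let $I[v,s]$ be $I$ with $X_v$ replaced by $X_v\cdot s$. If the terminal values of an admissible $s$ lie outside $R$, then $I[v,s]$ is unsolvable. Indeed, in a solution $\mu$ would vanish on the terminals of every copy except $X_v$, and would not vanish there. But every edge joins an even vertex to an odd one, where parity is that of $i+j$. So the sums of $\mu$ over the even and the odd vertices would be equal, which is impossible.

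Suppose that an equivariant algorithm has locality $d\ge1$ on $I$, with $16d^3<m^2$. Say that stage $i$ \emph{ignores} $v$ if $\data_i(I[v,s])$ exists and equals $\data_i(I)$ for all admissible $s$. We show by induction that every stage ignores all but at most $8d^2$ vertices.

A set of $d$ elements meets at most $2d$ copies $X_v$, which settles (L0). Assume (L1) and (L2). By (L1) and induction, at most $8d^3$ vertices are not ignored. Mark the at most $2d$ vertices whose copies meet the set from (L2). Let $K$ be the union of the rows and strips that have no marked vertex. Since $m>4d$, there is at least one of each, so $K$ is connected. It omits at most $2d\cdot 4d=8d^2$ vertices. Thus $|K|>8d^3$, and $K$ contains an ignored vertex.

It remains to show that if $u\in K$ is ignored, then so is any neighbour $v\in K$. Let $s$ be admissible for $X_v$. Choose a solution $h$ of $X_v$ that agrees with $s$ on the two terminals not shared with $X_u$. Put $t=h^{-1}s$, and extend $t$ by $1$ to all of $I$. Since $X_v\cdot h^{-1}=X_v$, we have $X_v\cdot t=X_v\cdot s$. The restriction $t'$ of $t^{-1}$ to $X_u$ is admissible, and
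\[
I[v,s]=I[u,t']\cdot t.
\]
Using in turn equivariance, the assumption on $u$, and (L2), we get
\[
\data_i(I[v,s])=\data_i(I[u,t'])\cdot t=\data_i(I)\cdot t=\data_i(I).
\]
This completes the induction.

The last stage therefore ignores some vertex, and gives the same verdict on $I$ as on an unsolvable planar instance. So a correct algorithm has $16d^3\ge m^2$. \qed

\subsection{Proof of the upper bound}

The algorithm starts with one stage for each tuple of at most $r$ elements. This stage records the tuple and the relations imposed on it, and satisfies (L0).

Next it accumulates, one tuple at a time, the set of tuples that carry a constraint. Each of these stages reads at most two objects, and pre-solutions act trivially on its output. Call the final set the \emph{shape}. Every later stage reads the shape, so the rest of the schedule may be any function of it.

Treat each tuple of the shape as a single constraint. The incidence graph is then planar, with $N\le n$ vertices. Put $\rho=\lceil N^{2/3}\rceil$. By the division theorem for planar graphs~\cite{Fre}, its edges can be split into $O(N/\rho)$ regions, each with $O(\rho)$ vertices and $O(\sqrt\rho)$ boundary vertices. Here a boundary vertex is one that also belongs to another region.

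Assign each constraint to a region containing it. This splits the instance into \emph{parts}. If a part shares an element $x$ with another part, then $x$ is a boundary vertex of its region, or an argument of a constraint that is one. So each part has $O(\sqrt\rho)$ shared elements.

By Fact~\ref{fact:tw}(2), each part has a tree decomposition of width $O(\sqrt\rho)$. We may take it rooted and binary, with each constraint assigned to a bag containing its arguments, and at most one constraint per bag. Add the shared elements of the part to all its bags.

Working upwards, compute for each bag the restrictions to it of the pre-solutions that satisfy the constraints assigned to this bag and its descendants. This object is determined by the shape, the objects of the children, and at most one initial object. Let pre-solutions act on it by right multiplication. The computation is then equivariant, and the bag witnesses (L2).

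The last stage reads the $O(N/\rho)$ root objects. It accepts if some pre-solution restricts to a member of each. This is correct, because parts overlap only in shared elements. The verdict is invariant, so (L2) holds with the empty set. The locality is $O(\sqrt\rho+N/\rho)=O(n^{1/3})$. \qed

\begin{remark}
For coset templates, \cite{Las} also equates 2-Helly with definability in fixed-point logic with counting (IFP+C). This equivalence does not carry over to planar instances. Coset templates are tractable~\cite{FV}, and IFP+C captures polynomial time on planar graphs~\cite{Gro}. A planar instance can be encoded as a coloured planar graph by subdividing its incidence edges and recording the argument positions. So solvability of planar instances is definable in IFP+C for every coset template. By Theorem~\ref{thm:equi}, IFP+C formulas therefore cannot always be evaluated equivariantly with constant locality, in the reading adopted above, although Section~4.2 of~\cite{Las} suggests that they can. The equivalence on unrestricted instances is unaffected, since it also follows from~\cite{ABD,BK14,DL}.
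\end{remark}

\end{document}
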